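\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\ip}[1]{\left\langle #1\right\rangle}
\newcommand{\norm}[1]{\left\| #1\right\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Span}{span}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemmaA}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A Second-Moment Proof of the Consistency of\\
Nystr\"om Kernel Stein Discrepancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
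The kernel Stein discrepancy (KSD) compares a sampling distribution with a
possibly unnormalized target, and the Nystr\"om method makes it cheap to
estimate. Kalinke, Szab\'o and Sriperumbudur bounded the error of the
Nystr\"om estimator for sub-Gaussian feature maps, using the concentration of
empirical covariance operators. We give a short proof of their theorem that
involves no random operator. We write down one linear combination of the
Nystr\"om features, bound its mean squared distance from the mean embedding by
a bias--variance calculation, and repeat the construction on independent
blocks. The only result we import is the textbook inequality for sums of
real-valued sub-Gaussian variables. The argument also removes a logarithmic
factor in the sample size and one of the two conditions on the number of
Nystr\"om points.
\end{abstract}

\section{INTRODUCTION}

The kernel Stein discrepancy (KSD; \citealt{chwialkowski16,liu16}) is the norm
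of a mean embedding in a reproducing kernel Hilbert space (RKHS) built from
the score function of a target distribution. It does not involve the
normalizing constant of the target, which explains its popularity in
goodness-of-fit testing. Its plug-in estimator takes $\mathcal O(n^2)$ time on
$n$ observations. The Nystr\"om method \citep{williams01} lowers this cost to
$\mathcal O(mn+m^3)$ by projecting onto the features of $m$ randomly chosen
observations.

For bounded kernels, the error caused by this projection was analyzed by
\citet{chatalic22}, building on \citet{rudi15}. Stein kernels are seldom
bounded, and the main theorem of \citet[Theorem~2]{kalinke25} replaces
boundedness by a sub-Gaussian assumption. The later study of Nystr\"om KSD
tests by \citet[Theorem~16]{kalinke26} quotes the resulting rate. The bounded
and the sub-Gaussian analyses share a plan. They show that a whitened empirical
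covariance operator is close to its expectation, deduce an operator-norm bound
on the projection residual, and multiply it by the norm of a whitened sample
mean. In the sub-Gaussian case, the first of these steps rests on a theorem of
\citet{koltchinskii17}, which is obtained by generic chaining. We know of no
earlier proof that takes a different route.

The quadrature literature suggests one. The error of optimal weights is at
most that of any reference weights, and the latter need not be computable
\citep{briol19}. Closest to our work, \citet{liu17} build reference weights
from control variates, assuming uniformly bounded eigenfunctions; control
variates with sample splitting also underlie the method of \citet{oates17}.
Moreover, a guarantee holding with constant probability can be amplified by
keeping the best of several independent blocks. This device is classical, and
\citet[Remark~7]{hayakawa26} uses it for quadrature with bounded kernels.

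We borrow these ideas. What we add is a choice of weights whose squared bias
and variance bound add up to a single quadratic form, the mean of which is a
multiple of the effective dimension. This leads to three
\textbf{contributions}.
\begin{enumerate}
\item We bound the mean squared distance between a mean embedding and the span
of i.i.d.\ features by a direct calculation, under a fourth-moment condition.
\item We deduce \citet[Theorem~2]{kalinke25} in full, for Nystr\"om points
drawn with replacement and for every confidence level.
\item Our bound has no $\log n$ factor, and it does not require $m$ to exceed
the effective rank of the covariance operator.
\end{enumerate}

After fixing notations (Section~\ref{sec:notations}), we recall the estimator
(Section~\ref{sec:problem}). Section~\ref{sec:weights} describes the weights,
Section~\ref{sec:guarantees} states the resulting guarantees, and
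Section~\ref{sec:limitations} discusses what the argument does not give. The
appendices contain the complete proofs.

\section{NOTATIONS}\label{sec:notations}

Here we define $[N]$, $\lesssim$, $\dist$, $f\otimes g$, $\tr$,
$\norm{\cdot}_{\mathrm{op}}$, $C_\lambda$, $\N$, and $\norm{\cdot}_{\psi_2}$.

We abbreviate $\{1,\ldots,N\}$ to $[N]$. The relation $a\lesssim b$, also
written $b\gtrsim a$, says that $a$ is at most an absolute constant times $b$.
Let $\Hs$ be a separable real Hilbert space with inner product
$\ip{\cdot,\cdot}$ and norm $\norm{\cdot}$. For $f,g\in\Hs$ and
$U\subseteq\Hs$, we put $\dist(f,U)=\inf_{u\in U}\norm{f-u}$ and let
$f\otimes g$ be the operator $h\mapsto\ip{g,h}f$. The trace and the operator
norm are $\tr$ and $\norm{\cdot}_{\mathrm{op}}$. For a positive trace-class
operator $C$ with eigenvalues $(\lambda_i)_i$ and for $\lambda>0$, we set
$C_\lambda=C+\lambda I$ and call
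\[
  \N(\lambda)=\tr\left(CC_\lambda^{-1}\right)
  =\sum_i\frac{\lambda_i}{\lambda_i+\lambda}
\]
the effective dimension. Termwise comparison shows that $\N$ is non-increasing
and that $\N(\lambda)\le c\,\N(c\lambda)$ for $c\ge1$. For a real-valued
random variable $\xi$, let
$\norm{\xi}_{\psi_2}=\inf\{a>0:\E\exp(\xi^2/a^2)\le2\}$.

\section{PROBLEM FORMULATION}\label{sec:problem}

Let $p$ be a target density on $\R^d$ and $k$ a kernel with RKHS $\Hs_k$, both
satisfying the regularity conditions of \citet[Section~3]{kalinke25}. The
Stein kernel is
\[
  h_p(x,y)=\ip{\xi_p(x),\xi_p(y)}_{\Hs_k^d},\qquad
  \xi_p(x)=\nabla_x\log p(x)\,k(\cdot,x)+\nabla_xk(\cdot,x).
\]
We write $\Hs$ for the RKHS of $h_p$ and $\phi(x)=h_p(\cdot,x)$ for its feature
map. Of this construction we use only that $\Hs$ is separable and that $\phi$
is measurable.

Let $X$ follow the sampling distribution $\Q$, with
$\E\norm{\phi(X)}^2<\infty$ so that the covariance operator exists. Define
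\[
  \mu=\E\phi(X),\qquad Y=\phi(X)-\mu,\qquad C=\E[Y\otimes Y],\qquad
  \tau=\tr(C)=\E\norm{Y}^2.
\]
Our $C$ and its effective dimension $\N$ are the $C_{\Q,\bar h_p}$ and
$\N_{\Q,\bar h_p}$ of \citet{kalinke25}. The KSD is $S_p(\Q)=\norm{\mu}$.

The data $X_1,\ldots,X_n$ are i.i.d.\ with law $\Q$ and have empirical measure
$\hat\Q_n$. The Nystr\"om indices $i_1,\ldots,i_m$ are i.i.d.\ uniform on $[n]$
and independent of the data; probabilities refer to both sources of randomness.
Let $P_m$ be the orthogonal projection onto
$\Hs_m=\Span\{\phi(X_{i_j}):j\in[m]\}$. The Nystr\"om-KSD estimator is
\[
  \tilde S_p\big(\hat\Q_n\big)=\norm{P_m\hat\mu},\qquad
  \hat\mu=\frac1n\sum_{i=1}^n\phi(X_i).
\]
Its error splits as
\begin{equation}\label{eq:split}
  \Big|S_p(\Q)-\tilde S_p\big(\hat\Q_n\big)\Big|
  \stackrel{(a)}{\le}\norm{\mu-P_m\hat\mu}
  \stackrel{(b)}{\le}
  \underbrace{\norm{\mu-\hat\mu}}_{=:t_1}
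  +\underbrace{\dist(\mu,\Hs_m)}_{=:t_2}.
\end{equation}
Here (a) is the reverse triangle inequality. For (b), write
$\mu-P_m\hat\mu=P_m(\mu-\hat\mu)+(\mu-P_m\mu)$ and use that $P_m$ is a
contraction. The term $t_1$ is the deviation of a sample mean, so the real task
is to bound $t_2$.

\section{PROPOSED ANALYSIS}

To bound $t_2$, it suffices to exhibit one element of $\Hs_m$ near $\mu$. We
construct such an element from i.i.d.\ points in Section~\ref{sec:weights} and
return to the estimator in Section~\ref{sec:guarantees}.

\subsection{The Reference Weights}\label{sec:weights}

Take $3s$ i.i.d.\ points $Z_j,Z_j',Z_j''\sim\Q$ ($j\in[s]$), and let $U$ be the
span of their features. The average of the first $s$ features misses $\mu$ by
\[
  r=\frac1s\sum_{j=1}^s\phi(Z_j)-\mu .
\]
We spend the other $2s$ points on cancelling $r$. For $\lambda>0$, let
$v=C_\lambda^{-1}r$ and
\begin{equation}\label{eq:f}
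  f=\frac1s\sum_{j=1}^s\big(\phi(Z_j)-W_j\big),\qquad
  W_j=\ip{\phi(Z_j')-\mu,\,v}\big(\phi(Z_j')-\phi(Z_j'')\big).
\end{equation}
The unknown $\mu$ and $C$ enter only through scalar coefficients, so $f\in U$.
Bounding $\E\norm{f-\mu}^2$ gives the following.

\begin{lemma}[Distance to a random span]\label{lem:span}
Assume that, for some $R>0$,
\begin{equation}\label{eq:moment}
  \E\big[\ip{Y,u}^2\norm{Y}^2\big]\le R^2\ip{Cu,u}\qquad\text{for all }u\in\Hs.
\end{equation}
Then, for every $s\ge1$ and with $\lambda=(R^2+\tau)/s$,
\[
  \E\dist^2(\mu,U)\le\frac{\lambda\,\N(\lambda)}{s}.
\]
\end{lemma}

\begin{remark}~
\begin{enumerate}[label=(\alph*)]
\item \textbf{Why the weights work.} Given $r$, each $W_j$ has mean
$Cv=r-\lambda v$. Hence $f$ has squared bias $\lambda^2\norm{v}^2$, and by
\eqref{eq:moment} its variance is at most $\lambda\ip{Cv,v}$. These two
quantities add up to $\lambda\ip{r,C_\lambda^{-1}r}$.
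\item \textbf{Role of the differences.} A difference of two features is
centered and lies in $U$, whatever the value of $\mu$. The case $\mu\ne0$
therefore needs no separate treatment.
\item \textbf{The moment condition.} Conditions of the form \eqref{eq:moment}
are familiar from stochastic approximation for least squares \citep{bach13}.
This one holds trivially if $\norm{Y}\le R$, and it holds for sub-Gaussian
features by Lemma~\ref{lem:subgauss}(i). Lemma~\ref{lem:span} thus applies in
the settings of both \citet{chatalic22} and \citet{kalinke25}.
\end{enumerate}
\end{remark}

\subsection{Guarantees}\label{sec:guarantees}

We work under Assumption~1 of \citet{kalinke25} and give its constant a name.

\begin{assumption}\label{ass:subgauss}
There is a $K\ge1$ such that
$\norm{\ip{Y,u}}_{\psi_2}\le K\big(\E\ip{Y,u}^2\big)^{1/2}$ for all $u\in\Hs$.
\end{assumption}

\begin{theorem}[Error of Nystr\"om-KSD]\label{thm:main}
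Suppose that Assumption~\ref{ass:subgauss} holds and $C\neq0$. Let
$\delta\in(0,1)$, $\ell=\lceil\log(4/\delta)\rceil$, and $m\ge12\ell$. Then,
with probability at least $1-\delta$,
\[
  \Big|S_p(\Q)-\tilde S_p\big(\hat\Q_n\big)\Big|
  \le\norm{\mu-P_m\hat\mu}
  \lesssim K\sqrt{\frac{\tau\ell}{n}}
  +\frac{K^2\ell\sqrt{\tau}}{m}\sqrt{\N\!\left(\frac{\ell\tau}{m}\right)}.
\]
\end{theorem}

Treating $K$ as an absolute constant, as \citet{kalinke25} do, we recover their
theorem.

\begin{corollary}[Theorem~2; \citealt{kalinke25}]\label{cor:kss}
Suppose that Assumption~\ref{ass:subgauss} holds and $C\neq0$, and let $c>1$ be
any absolute constant. For every $\delta\in(0,1)$, with probability at least
$1-\delta$,
\begin{align*}
  \Big|S_p(\Q)-\tilde S_p\big(\hat\Q_n\big)\Big|
  &\lesssim\frac{\sqrt\tau\log(6/\delta)}{n}
  +\sqrt{\frac{\tau\log(6/\delta)}{n}}\\
  &\quad+\frac{\sqrt{\tau\log(12n/\delta)\log(12/\delta)}}{m}
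  \sqrt{\N\!\left(\frac{c\tau}{m}\right)},
\end{align*}
provided that $m\gtrsim\max\{\tau/\norm{C}_{\mathrm{op}},\log(12/\delta)\}$. In
fact, $m\ge12\log(12/\delta)$ suffices.
\end{corollary}

We close the section by comparing the two proofs.

\begin{remark}~
\begin{enumerate}[label=(\alph*)]
\item \textbf{Tools.} The original proof uses the covariance bound of
\citet[Theorem~9]{koltchinskii17}, a Bernstein and a Hoeffding inequality in
Hilbert spaces, two operator inequalities of
\citet[Propositions~3 and~7]{rudi15}, and seven auxiliary lemmas. Ours bounds
$t_2$ by Lemma~\ref{lem:span}, Markov's inequality, and a count of the distinct
indices. It bounds $t_1$ by a scalar inequality and convexity.
\item \textbf{Why second moments suffice.} Enlarging a span can only bring it
closer to $\mu$. We may therefore cut the distinct Nystr\"om points into $\ell$
blocks, of which only one has to succeed.
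\item \textbf{Two delicate points.} The original argument (in its arXiv
version) conditions on the indices and then treats the Nystr\"om points as
independent, which they are not if an index repeats. It also applies a lemma
requiring $m\gtrsim(\tau/\lambda)\log(12/\delta)$ at $\lambda=c\tau/m$, which
makes $c$ depend on $\delta$. The proof below discards repeated indices and
gives the statement with an absolute $c$.
\end{enumerate}
\end{remark}

\section{LIMITATIONS}\label{sec:limitations}

Our argument controls how well $\Hs_m$ approximates the single vector $\mu$,
which is all that the theorem needs. It does not give the operator-norm bound
on $(I-P_m)C_\lambda^{1/2}$ of \citet[Lemma~B.1]{kalinke25}. The weights in
\eqref{eq:f} depend on $\Q$ and serve only the analysis. We make no claim that
the dependence on $\delta$ in Theorem~\ref{thm:main} is optimal.

\appendix

\section{PROOFS}

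We prove Lemma~\ref{lem:span} in Section~\ref{sec:proof-span},
Theorem~\ref{thm:main} in Section~\ref{sec:proof-main}, and
Corollary~\ref{cor:kss} in Section~\ref{sec:proof-cor}.

\subsection{Proof of Lemma~\ref{lem:span}}\label{sec:proof-span}

Take $f\in U$ from \eqref{eq:f}, so that $f-\mu=r-\frac1s\sum_{j=1}^sW_j$. Let
$\E'$ denote the expectation given $Z_1,\ldots,Z_s$, which fixes $r$ and $v$.
Under it, the $W_j$ are i.i.d.\ copies of $\ip{Y',v}(Y'-Y'')$, where $Y'$ and
$Y''$ are independent copies of $Y$. Integrating out the centered $Y''$ first
and then using \eqref{eq:moment}, we get
\[
  \E'W_1=Cv,\qquad
  \E'\norm{W_1}^2=\E'\Big[\ip{Y',v}^2\big(\norm{Y'}^2+\tau\big)\Big]
  \le(R^2+\tau)\ip{Cv,v}=s\lambda\ip{Cv,v}.
\]
Therefore
\[
  \E'\norm{f-\mu}^2
  \stackrel{(a)}{\le}\norm{r-Cv}^2+\frac1s\,\E'\norm{W_1}^2
  \stackrel{(b)}{\le}\lambda^2\norm{v}^2+\lambda\ip{Cv,v}
  \stackrel{(c)}{=}\lambda\ip{r,C_\lambda^{-1}r}.
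\]
Step (a) is the bias--variance decomposition, with the variance of $W_1$
bounded by its second moment. Step (b) uses the previous display and
$r=Cv+\lambda v$, and the same identity gives (c). Since
$\E[r\otimes r]=C/s$, the right-hand side has expectation
$\lambda\tr(CC_\lambda^{-1})/s=\lambda\N(\lambda)/s$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}

We bound the two terms of \eqref{eq:split}.

\paragraph{Term $t_1$.} By Lemma~\ref{lem:subgauss}(ii),
$t_1\lesssim K\sqrt{\tau\ell/n}$ except with probability at most $2e^{-\ell}$.

\paragraph{Term $t_2$.} Let $D$ be the number of distinct values among
$i_1,\ldots,i_m$. By Lemma~\ref{lem:distinct}, $D\ge\min(m,n)/4$ except with
probability at most $2^{-m/2}\le e^{-\ell}$. Condition on any indices with this
property. The indices are independent of the data, so $\Hs_m$ is now spanned by
the features of $D$ i.i.d.\ points with law $\Q$.

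Suppose first that $m\le n$. Put $s=\lfloor m/(12\ell)\rfloor$. Then
$3s\ell\le m/4\le D$, and $s\ge m/(24\ell)$ because $m\ge12\ell$. From the $D$
points, form $\ell$ disjoint blocks of size $3s$ in order of index. The spans
$U_1,\ldots,U_\ell\subseteq\Hs_m$ of their features are independent. By
Lemma~\ref{lem:subgauss}(i), Lemma~\ref{lem:span} applies to each of them with
$\lambda=(2K^4+1)\tau/s$, and Markov's inequality gives
\[
  \Pr\left(\dist^2(\mu,U_b)>\frac{e\lambda\N(\lambda)}{s}\right)\le\frac1e
  \qquad(b\in[\ell]).
\]
All $\ell$ of these events occur with probability at most $e^{-\ell}$.
Otherwise,
\[
  t_2^2\le\min_{b\in[\ell]}\dist^2(\mu,U_b)
  \le\frac{e(2K^4+1)\tau}{s^2}\,\N(\lambda)
  \stackrel{(a)}{\lesssim}
  \frac{K^4\ell^2\tau}{m^2}\,\N\!\left(\frac{\ell\tau}{m}\right),
\]
where (a) uses $K\ge1$, $s\ge m/(24\ell)$, $\lambda\ge\tau/s\ge\ell\tau/m$, and
the monotonicity of $\N$.

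If instead $m>n$, then $D\ge n/4$, and the plain average of the $D$ features,
which lies in $\Hs_m$, is good enough. Lemma~\ref{lem:subgauss}(ii) with
$t=2\ell$ gives $t_2\lesssim K\sqrt{\tau\ell/n}$ except with probability at
most $2e^{-2\ell}\le e^{-\ell}$.

\paragraph{Combination of $t_1$ and $t_2$.} After averaging over the indices,
the exceptional events have total probability at most
$2e^{-\ell}+e^{-\ell}+e^{-\ell}\le\delta$. Outside them, \eqref{eq:split} gives
the claim. \qed

\subsection{Proof of Corollary~\ref{cor:kss}}\label{sec:proof-cor}

Since $4e<12$, we have
\[
  1\le\ell\le\log(12/\delta)\le\min\{2\log(6/\delta),\,\log(12n/\delta)\}.
\]
Thus Theorem~\ref{thm:main} applies when $m\ge12\log(12/\delta)$. In its first
term, use $\ell\le2\log(6/\delta)$. In its second term, use
$\ell^2\le\log(12n/\delta)\log(12/\delta)$ and
$\N(\ell\tau/m)\le\N(\tau/m)\le c\,\N(c\tau/m)$. \qed

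\section{AUXILIARY RESULTS}

Both lemmas below are standard, and we prove them to keep the paper
self-contained. Lemma~\ref{lem:subgauss} passes from one-dimensional marginals
to norms by expanding in a basis, as is also done by
\citet[Lemma~B.3]{kalinke25}. Lemma~\ref{lem:distinct} shows that sampling with
replacement leaves enough distinct points.

\begin{lemmaA}[From marginals to norms]\label{lem:subgauss}
Under Assumption~\ref{ass:subgauss} and $C\ne0$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item Condition \eqref{eq:moment} is satisfied with $R^2=2K^4\tau$.
\item If $\bar Y$ is the average of $N$ independent copies of $Y$, then
$\Pr\big(\|\bar Y\|^2>c_0K^2\tau t/N\big)\le2e^{-t}$ for all $t>0$, where $c_0$
is the absolute constant of Lemma~\ref{lem:sum}.
\end{enumerate}
\end{lemmaA}

\begin{proof}
Fix an orthonormal basis $(e_i)_i$ of $\Hs$ and let $\sigma_i^2=\ip{Ce_i,e_i}$,
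so that $\sum_i\sigma_i^2=\tau$. Coordinates with $\sigma_i=0$ vanish almost
surely and are omitted.

(i) From $x^4\le2(e^{x^2}-1)$ and Assumption~\ref{ass:subgauss}, we get
$\E\ip{Y,u}^4\le2K^4\ip{Cu,u}^2$ for all $u\in\Hs$. By the Cauchy--Schwarz
inequality,
\[
  \E\big[\ip{Y,u}^2\norm{Y}^2\big]
  =\sum_i\E\big[\ip{Y,u}^2\ip{Y,e_i}^2\big]
  \le2K^4\ip{Cu,u}\sum_i\sigma_i^2 .
\]

(ii) Let $a=c_0K^2/N$. Lemma~\ref{lem:sum} gives
$\|\langle\bar Y,e_i\rangle\|_{\psi_2}^2\le a\sigma_i^2$. Jensen's inequality
with the weights $\sigma_i^2/\tau$ yields
\[
  \E\exp\left(\frac{\|\bar Y\|^2}{a\tau}\right)
  \le\sum_i\frac{\sigma_i^2}{\tau}\,
  \E\exp\left(\frac{\langle\bar Y,e_i\rangle^2}{a\sigma_i^2}\right)\le2,
\]
and Markov's inequality finishes the proof.
\end{proof}

\begin{lemmaA}[Distinct indices]\label{lem:distinct}
The number $D$ of distinct values among $i_1,\ldots,i_m$ satisfies
$\Pr\big(D<\min(m,n)/4\big)\le2^{-m/2}$.
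\end{lemmaA}

\begin{proof}
On this event, the positions of first occurrences form a set $J\subseteq[m]$
with $|J|<\min(m,n)/4$, and $i_j\in\{i_t:t\in J\}$ for every $j\notin J$. For a
fixed $J$ of such a size, the latter has probability at most
$(|J|/n)^{m-|J|}\le4^{-3m/4}$. There are at most $2^m$ choices of $J$.
\end{proof}

\section{EXTERNAL STATEMENTS}

The proofs rely on one external result, which concerns real-valued random
variables and enters only through Lemma~\ref{lem:subgauss}(ii).

\begin{lemmaA}[Proposition~2.6.1; \citealt{vershynin18}]\label{lem:sum}
There is an absolute constant $c_0>0$ such that any independent, centered,
real-valued random variables $\xi_1,\ldots,\xi_N$ with finite $\psi_2$-norms
satisfy
\[
  \bigg\|\sum_{j=1}^N\xi_j\bigg\|_{\psi_2}^2
  \le c_0\sum_{j=1}^N\norm{\xi_j}_{\psi_2}^2 .
\]
\end{lemmaA}

\end{document}
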